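# Willshaw's ln 2 Is Optimal: A Capacity Theorem for Discrete Synapses under Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold neuron with binary synapses and rare output activity stores $\ln 2\approx0.69$ bits per synapse under Willshaw's 1969 learning rule. Yet the replica method predicts that no choice of $\{0,1\}$ weights stores more than $0.29$. We resolve this discrepancy by determining the capacity over all weight vectors, in the limit of rare output activity, for every finite synaptic alphabet. The answer is a variational formula over a single Poisson or Gaussian variable.

For binary synapses, the largest capacity over all input coding levels is exactly $\ln 2$. For independent inputs with more than logarithmically many active units, the capacity of $\{0,1\}$ synapses is $0.292\ldots$, which proves the prediction of Gutfreund and Stein. In both regimes, a polynomial-time algorithm stores every pattern without error at any load below capacity. The same theorem gives the sharp capacity of sparse attractor networks with discrete couplings.

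## 1 Introduction

How many random associations can a neuron store when each synapse has only a few states? Discrete weights make learning non-convex, and the answer is difficult to establish even for one neuron. We study this question under *sparse coding*, where the neuron must fire on a small fraction $f$ of the patterns.

There are two classical answers for synapses in $\{0,1\}$. Willshaw, Buneman and Longuet-Higgins [20] switch a synapse on whenever its input and output are active together. With $\log_2(1/f)$ active inputs per pattern, this rule stores $\ln2$ bits per synapse, up to a vanishing proportion of errors [18]. Gutfreund and Stein [8] instead applied Gardner's replica method [5] to the space of all discrete weights. Their calculation gives a maximum of about $0.29$ bits per synapse.

Nadal [17] examined two explanations for the conflict. Willshaw's model tolerates a few errors, and its patterns have exactly equal activity rather than independent coordinates. Brunel [1] repeated the replica calculation at fixed activity, which closed only part of the gap. These studies analyze particular rules or use non-rigorous calculations. They leave open the question:

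> *What is the capacity of discrete synapses under sparse coding, over all learning rules and input coding levels, and can it be reached efficiently?*

We answer it by following one statistic per synapse: the number of positive patterns that use it. Whatever the weights, these counts determine the average score of the positive patterns. The neuron must then also fire on fresh patterns with similar statistics, and a Kullback–Leibler divergence measures how rare those are.

### 1.1 Our contributions

**A capacity formula for every finite alphabet.** Let $\lambda$ be the mean number of positive patterns using a synapse. Let $Z$ be a standardized Poisson$(\lambda)$ variable, or a standard Gaussian if $\lambda=\infty$, and put $\psi(v)=\ln\mathbb E e^{vZ}$.

**Theorem 1.1 (Informal, Theorems 3.1 and 3.2).** *As $f\to0$, the capacity of synapses with values in a finite set $W$ is*
$$\sup_{t\ge0,\,u}\ \mathbb E\max_{w\in W}\big[(tw-u)Z-\psi(tw-u)\big]$$
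*nats per synapse. The offset $u$ is free for patterns of fixed activity and is zero for independent coordinates.*

**Zero errors in polynomial time.** The upper bound allows a vanishing proportion of errors. A matching algorithm makes none. It covers Willshaw's regime and the regime of the replica calculations, so neither has a gap between existence and efficient learning at leading order.

**Both classical constants are correct.** For binary synapses, the formula gives the following capacities in bits per synapse. Here $k$ is the mean number of active inputs.

| Synapses | Patterns | $k\gg\ln(1/f)$ | Best over all $k$ |
|---|---|---|---|
| $\{0,1\}$ | independent | $0.292\ldots$ | at most $0.531$ |
| $\{-1,1\}$ | independent | $1/(\pi\ln2)=0.459\ldots$ | at most $\ln2$ |
| any two values | fixed activity | $1/(\pi\ln2)$ | exactly $\ln2$ |

Fixing the activity accounts for the step from $0.29$ to $0.46$. The Poisson statistics of logarithmic activity account for the step to $0.69$. The error criterion plays no part in either step.

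### 1.2 Related work

Rigorous results for sparse memories concern specified rules. Gripon et al. [6] analyze the Willshaw, Amari and Gripon–Berrou models, and Löwe and Vermet [16] treat higher-order versions. Feng and Brunel [4] use statistical-physics methods to argue that a binarized Hebbian rule approaches the optimal binary capacity as $f\to0$. Our algorithm also begins with a quantized Hebbian rule.

For the balanced binary perceptron, Ding and Sun [3] and Huang [10] established the two sides of the Krauth–Mézard prediction [14], subject to numerical conditions. Closest to our work, Li, Schramm and Zhou [15] determine the capacity for Gaussian constraints, $\pm1$ weights and a large margin, with a matching efficient algorithm. Their setting does not include sparse inputs, fixed activity or general alphabets.

Our repair for dense inputs adapts the multiscale majority method of Kim and Roche [13]. The repair for sparse inputs uses unique neighbors, as in expander codes [19].

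Charging each member of a sparse set a divergence between member and non-member statistics is a technique from filter lower bounds. See Carter et al. [2] and, for the general form, Guo and Li [7]. Those bounds allow arbitrary decoders and give one bit per binary synapse here. We apply this accounting to the level sets of a threshold function.

## 2 Preliminaries

**Definition 2.1 (Patterns).** Let $\rho=k/N$. The *independent ensemble* on $\{0,1\}^N$ has i.i.d. Bernoulli$(\rho)$ coordinates. The *fixed-activity ensemble* is uniform on vectors with exactly $k$ ones. We identify a pattern with its support.

An instance consists of $P$ independent patterns $x^\mu$ from one ensemble. The first $n$ are *positive* ($y_\mu=1$) and the rest are *negative* ($y_\mu=-1$).

**Definition 2.2 (Storage).** Fix a finite set $W\subset\mathbb R$ with $|W|\ge2$. A *neuron* has weights $w_j\in W$ and any threshold $\theta\in\mathbb R$. It fires on $x$ if $\sum_jw_jx_j\ge\theta$. Storage is *exact* if it fires on all positives and no negatives. Storage has *high fidelity* if there are $o(n)$ errors.

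Throughout, write
$$f=n/P,\qquad L=\ln(1/f),\qquad \ell=N/n,\qquad \lambda=n\rho,\qquad \sigma^2=\lambda(1-\rho).$$
Let $X_j$ be the number of positives containing input $j$, and put $z_j=(X_j-\lambda)/\sigma$.

**Assumption 2.3 (Sparse coding limit).** As $N\to\infty$, we have $k\to\infty$, $\rho\le1/2$, $L\to\infty$ and $L=O(\ln N)$. Moreover,
$$\lambda\to\lambda_0\in[0,\infty],\qquad nL/N\to c\in(0,\infty).$$

The *load* $c$ is the limit of $N^{-1}\ln\binom Pn$, so it corresponds to $c/\ln2$ bits per synapse. Note that $\ell\sim L/c$, $k=\lambda\ell$, $n=\Omega(N/\ln N)$ and $P=N^{O(1)}$.

**Remark 2.4.** The quantity $L$ may diverge arbitrarily slowly. By a diagonal argument, our results therefore include the order of limits in the replica calculations: first $N\to\infty$, then $f\to0$.

Let $h$ be binary entropy and $\mathrm{kl}$ the Bernoulli divergence, both in nats. Put $\Phi(r)=r\ln r-r+1$. For $0<\lambda<\infty$ and $X\sim\mathrm{Poisson}(\lambda)$, define
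$$Z_\lambda=\frac{X-\lambda}{\sqrt\lambda},\qquad \psi_\lambda(v)=\lambda\Big(e^{v/\sqrt\lambda}-1-\frac v{\sqrt\lambda}\Big),\qquad \Psi_\lambda(z)=\lambda\Phi\Big(1+\frac z{\sqrt\lambda}\Big),$$
with $\Psi_\lambda(z)=\infty$ for $z<-\sqrt\lambda$. Let $Z_\infty$ be standard Gaussian and $\psi_\infty(v)=\Psi_\infty(v)=v^2/2$. Thus $\psi_\lambda$ is the cumulant generating function of $Z_\lambda$, and $\Psi_\lambda$ is its convex conjugate. An omitted subscript means $\lambda_0$.

We use Hoeffding's comparison theorem [9]: a convex function of a sample sum has no larger expectation without replacement than with replacement. "With high probability" means with probability $1-o(1)$.

## 3 A Capacity Theorem for Discrete Synapses

For $\lambda\in(0,\infty]$, define
$$G_W^{\rm fix}(\lambda)=\sup_{t\ge0,\,u\in\mathbb R}\mathbb E\max_{w\in W}\big[(tw-u)Z_\lambda-\psi_\lambda(tw-u)\big].$$
Define $G_W^{\rm ind}(\lambda)$ in the same way with $u=0$, and set both functions to zero at $\lambda=0$. Throughout this section, Assumption 2.3 holds and $G$ is the value at $\lambda_0$ for the ensemble in use.

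Our first theorem rules out even high-fidelity storage above $G$.

**Theorem 3.1.** *Suppose $c>G$, and let $\varepsilon_N\to0$. With high probability, every neuron that misses at most $\varepsilon_Nn$ positives fires on at least $n$ negatives.*

Our second theorem matches this bound.

**Theorem 3.2.** *Suppose $c<G$.*

1. *In the independent ensemble, a rule that sets $w_j$ as a function of $X_j$ achieves high fidelity with high probability.*
2. *Suppose $k\ge\ln^{10}N$ or $L=\Omega(\ln N)$. In the independent ensemble, suppose also that $k/\ln N\to\infty$. Then a randomized polynomial-time algorithm achieves exact storage with probability $1-o(1/N)$.*

The first hypothesis of part 2 always holds when the input and output coding levels agree, that is, when $\rho=f$. We do not determine the exact-storage threshold for independent patterns with $k=O(\ln N)$. Some restriction is necessary there, since for $k\le0.9\ln N$ the empty pattern occurs with both labels.

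The main lemmas follow. Their proofs are in Appendix A.

### 3.1 A lower bound on the firing probability

For a nonempty $S\subseteq[N]$ and $m\in[0,|S|]$, put
$$D_S(m)=|S|\,\mathrm{kl}(m/|S|\,\|\,\rho).$$
For a nonempty set $K$ of positives, let $m_K(S)$ be the average of $|x\cap S|$ over $K$.

**Lemma 3.3.** *With high probability, the following hold.*

1. *For all $K$ and $S$, $\ |K|D_S(m_K(S))\le Nh(|S|/N)+n$.*
2. *Every $X_j\le0.55n$, and $\sum_jX_j\le2nk$.*
3. *If $\lambda_0>0$, the empirical law of the $z_j$ is within $o(1)$ of the law of $Z$ in Wasserstein-1 distance.*

The next lemma concerns one fixed neuron. Let $S_w=\{j:w_j=w\}$, omitting empty level sets.

**Lemma 3.4.** *Let $m_w\in[0,0.7|S_w|]$ satisfy $\sum_wwm_w\ge\theta$ and, at fixed activity, $\sum_wm_w=k$. Suppose that $m_w=0$ whenever $\rho|S_w|<L^{-3}$, and that $\sum_wD_{S_w}(m_w)=O(L)$. Then the neuron fires on a fresh pattern with probability at least*
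$$\exp\Big(-\sum_wD_{S_w}(m_w)-o(L)\Big).$$

### 3.2 A local rule and two repairs

Suppose $c<G$, so that $\lambda_0>0$. Choose $t>0$, an admissible offset $u$, a step function $q:\mathbb R\to W$ and $\delta\in(0,1)$ such that $V=tq(Z)-u$ satisfies
$$\mathbb E[VZ]-\mathbb E\psi(V)\ge(1+9\delta)c.\tag{1}$$
At fixed activity with $\lambda_0=\infty$, take $u=t\,\mathbb Eq(Z)$. This choice maximizes the left side for the given $t$ and $q$.

**Copies.** At fixed activity, form a *copy* $x'$ of each pattern $x$. Draw a size from $\mathrm{Bin}(N,\rho)$, then add or delete uniformly random coordinates to reach that size. The copies follow the independent ensemble. In the independent ensemble, put $x'=x$. The algorithm computes $X_j$ and $z_j$ from the copies.

**Reserved synapses.** In the *dense case* $k\ge\ln^{10}N$, fix a small constant $\eta>0$ and put $T=\lceil\log_2(\ln^2N)\rceil$. Reserve disjoint blocks $B_1,\dots,B_T$, where $B_i$ consists of $\lfloor\eta2^{-i-1}N\rfloor$ pairs of inputs. Each pair will receive one weight $\max W$ and one weight $\min W$. In the *sparse case* $k<\ln^{10}N$, reserve nothing.

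**Local rule.** For each unreserved input, set
$$w_j=\begin{cases}q(z_j),&\lambda_0=\infty,\\ q\big((X_j-\lambda_0)/\sqrt{\lambda_0}\big),&\lambda_0<\infty.\end{cases}$$

**Scores.** In the dense case at fixed activity, let $u_N$ be $t$ times the expected average of all $N$ weights. This is a deterministic number equal to $u+O(\eta)+o(1)$. Otherwise let $u_N=u$. Define
$$v_j=tw_j-u_N,\qquad \Lambda(x)=\frac1\sigma\sum_jv_j(x_j-\rho),\qquad \Theta=\ell\,\mathbb E\psi(V)+(1+4\delta)L.$$
On the original patterns, the offset contributes zero to $\Lambda$. Thus the test $\Lambda(x)\ge\Theta$ is a neuron with weights $w_j$. The *margin* of a pattern or copy with label $y$ is $y(\Lambda-\Theta)$, summing over the synapses set so far.

**Lemma 3.5.** *There is $\gamma\in(0,1)$ such that the following holds if $\eta$ is small enough or nothing is reserved. For each $s\ge0$, consider the number of copies with margin below $2\delta L-s$ after the local rule. Its mean is at most $2ne^{-\gamma(L+s)}$. With probability at least $1-2N^{-3}$, it is $O(\ln N+ne^{-\gamma(L+s)})$.*

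**Lemma 3.6.** *In the dense case, the reserved weights can be set in polynomial time so that storage is exact with probability $1-o(1/N)$.*

**Lemma 3.7.** *In the sparse case, under the hypotheses of Theorem 3.2(2), the weights can be modified in polynomial time so that storage is exact with probability $1-o(1/N)$.*

**Proof roadmap.** Theorem 3.2(1) is Lemma 3.5 with nothing reserved. Part 2 follows from Lemmas 3.6 and 3.7. For Theorem 3.1, Lemma 3.3 controls the average overlap of the accepted positives with each level set. Lemma 3.4 and convex duality then give a firing probability of at least $f^{G/c+o(1)}$. Appendix A.3 gives the details.

## 4 Binary Synapses

Write $\varphi$ for the standard Gaussian density and $Q$ for its upper tail. The proofs for this section are in Appendix B.

### 4.1 Fixed-activity variant

**Theorem 4.1.** *Let $|W|=2$. For $0<\lambda<\infty$ and $X\sim\mathrm{Poisson}(\lambda)$,*
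$$G_W^{\rm fix}(\lambda)=\lambda\sup_{r\ge1}\mathrm{kl}\big(\mathbb P[X\ge r-1]\,\big\|\,\mathbb P[X\ge r]\big).$$
*Moreover, $G_W^{\rm fix}(\infty)=1/\pi$, and*
$$\max_{\lambda\in[0,\infty]}G_W^{\rm fix}(\lambda)=G_W^{\rm fix}(\ln2)=(\ln2)^2.$$

**Optimality of Willshaw's constant.** We always have $G_W^{\rm ind}\le G_W^{\rm fix}$. Hence no learning rule with two-valued synapses exceeds $\ln2$ bits per synapse at high fidelity, in either ensemble. The maximizer $r=1$, $\lambda=\ln2$ is Willshaw's rule with $k\sim\log_2(1/f)$. When $\rho=f$, Theorem 3.2 approaches the same constant with no errors.

### 4.2 Independent variant

**Theorem 4.2.** *We have*
$$G^{\rm ind}_{\{0,1\}}(\infty)=\max_{a\in\mathbb R}\frac{\varphi(a)^2}{2Q(a)},\qquad G^{\rm ind}_{\{-1,1\}}(\infty)=\frac1\pi.$$
*For every $\lambda$, $\ G^{\rm ind}_{\{0,1\}}(\lambda)\le1/e$.*

Numerically, the first maximum is $0.2024\ldots$ nats, or $0.292\ldots$ bits. This is the Gutfreund–Stein value. The last bound shows that independent patterns keep $\{0,1\}$ synapses away from Willshaw's constant at every coding level.

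### 4.3 Attractor networks

Consider $N$ neurons with free thresholds, no self-connections, and couplings in $W$ that need not be symmetric. Draw $P$ patterns with i.i.d. Bernoulli$(f)$ coordinates.

**Corollary 4.3.** *Let $(\ln N)/N\ll f\ll1$ and $P\sim cN/(f\ln(1/f))$. If $c<G_W^{\rm ind}(\infty)$, then with high probability a polynomial-time algorithm makes all $P$ patterns fixed points. If $c>G_W^{\rm ind}(\infty)$, then with high probability no such network exists.*

## A Proofs for Section 3

### A.1 Proof of Lemma 3.3

In both ensembles, the moment generating function of $|x\cap S|$ is at most that of $\mathrm{Bin}(|S|,\rho)$. Chernoff's bound therefore gives
$$\mathbb P\big[|K|D_S(m_K(S))>y\big]\le2e^{-y}.$$
There are at most $2^n$ sets $K$, and at most $e^{Nh(s/N)}$ sets $S$ of size $s$. Part 1 thus fails with probability at most $2N(2/e)^n=o(1)$.

Part 2 follows from Chernoff bounds, since $n\gg\ln N$.

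For part 3, each $X_j$ is $\mathrm{Bin}(n,\rho)$, so $z_j$ converges in law to $Z$. Uniform subsets are negatively associated, and this property survives independent unions and increasing functions of disjoint sets of variables [11]. Hence the $X_j$ are negatively associated in both ensembles. Their empirical distribution function has variance at most $1/N$ at each point. This gives weak convergence in probability, and $\mathbb Ez_j^2=1$ upgrades it to Wasserstein-1 convergence. ∎

### A.2 Proof of Lemma 3.4

We construct a box of integer vectors $(m'_w)$ such that the neuron fires whenever $|x\cap S_w|=m'_w$ for all $w$.

**Step 1: the box.** In the independent ensemble, put $w_0=0$. At fixed activity, let $w_0$ maximize $m_w$, so $m_{w_0}\ge k/|W|$.

If $m_w=0$, put $m'_w=0$. Otherwise let $m'_w$ range over the integers of $[0,|S_w|]$ within $\sqrt{1+m_w}$ of $m_w$. Require $m'_w\ge m_w$ when $w\ge w_0$, and $m'_w\le m_w$ when $w<w_0$. There are $\Omega(\sqrt{1+m_w})$ choices.

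At fixed activity, determine $m'_{w_0}$ instead from $\sum_wm'_w=k$. It equals $m_{w_0}+O(\sqrt k)$ and lies in $[0,|S_{w_0}|]$ for large $N$. In both ensembles,
$$\sum_ww(m'_w-m_w)=\sum_w(w-w_0)(m'_w-m_w)\ge0,$$
so the neuron fires throughout the box.

**Step 2: its probability.** Stirling's formula gives
$$\mathbb P[\mathrm{Bin}(|S|,\rho)=m']=\Omega\big((1+m')^{-1/2}\big)e^{-D_S(m')}.$$
The number of choices cancels these prefactors. At fixed activity, we also divide by $\mathbb P[\mathrm{Bin}(N,\rho)=k]=O(k^{-1/2})$, which cancels the prefactor for $w_0$. It remains to show that $D_{S_w}(m'_w)\le D_{S_w}(m_w)+o(L)$ throughout the box.

**Step 3: the cost of rounding.** Fix a level set with $m>0$, and write $s=|S_w|$, $\bar m=\rho s\ge L^{-3}$ and $D=D_{S_w}$. We use
$$D(m)\ge\bar m\,\Phi(m/\bar m)\ge(\sqrt m-\sqrt{\bar m})^2.\tag{2}$$

If $m<1$, then $m'\le2$ and (2) gives $\bar m=O(L)$. For $0\le a\le\min(2,s)$,
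$$D(a)-D(0)=a\ln\frac a{\bar m}+(s-a)\ln\Big(1-\frac as\Big)+a\ln(1-\rho)=O(\ln L).$$
Apply this to $a=m$ and $a=m'$.

If $m\ge1$, use the identity
$$D(m')-D(m)=(m'-m)D'(m)+s\,\mathrm{kl}(m'/s\,\|\,m/s).$$
The last term is at most $(m'-m)^2/(0.3m)=O(1)$. Since $m/s$ and $\rho$ are at most $0.7$, the first term is $O(\sqrt m\,|\ln(m/\bar m)|)$.

By (2), either $m\le e^2\bar m$ or $m\le D(m)=O(L)$. In both cases $\ln_+(m/\bar m)=O(\ln L)$. The elementary bound $r\ln^2r=O(\Phi(r)(1+\ln_+r))$ now shows that the first term is $O(\sqrt{L\ln L})=o(L)$. ∎

### A.3 Proof of Theorem 3.1

Take any sequence of instances satisfying Lemma 3.3, and any neurons missing $o(n)$ positives. We claim that their firing probabilities are at least
$$e^{-(G+o(1))\ell}.\tag{3}$$
It suffices to prove this along a further subsequence of every subsequence. We may thus assume $|S_w|/N\to b_w$ for each $w$.

**Step 1: small level sets.** Suppose $\rho|S_w|<L^{-3}$. Then $Nh(|S_w|/N)\le n$ for large $N$. By Lemma 3.3(1) and (2), the average overlap of the positives with $S_w$ is $o(1)$. So only $o(n)$ positives meet such level sets.

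Let $K$ consist of the accepted positives that avoid them, and put $m_w=m_K(S_w)$. Then $|K|=(1-o(1))n$, $\ m_w\le0.6|S_w|$ and $\sum_wwm_w\ge\theta$. At fixed activity, $\sum_wm_w=k$.

If $b_w=0$, Lemma 3.3(1) gives $D_{S_w}(m_w)=o(\ell)$. If $b_w>0$ and $\lambda_0=0$, then $m_w=O(k)$ and $\rho|S_w|=\Omega(k)$. Hence $D_{S_w}(m_w)=O(k)=o(\ell)$. Lemma 3.4 therefore proves (3) when $\lambda_0=0$.

**Step 2: large level sets.** Now let $\lambda_0>0$. Pass to a subsequence on which the empirical law of $(w_j,z_j)$ converges to that of a pair $(Y,Z)$. For $b_w>0$, put $\bar z_w=\mathbb E[Z\mid Y=w]$. For a set $I$ of positives, define $\zeta_w^I$ by
$$m_I(S_w)=|S_w|(\rho+\sigma\zeta_w^I/n).$$
When $I$ contains all positives, $\zeta_w^I$ is the average of $z_j$ over $S_w$. It tends to $\bar z_w$ by Lemma 3.3(3).

Let $E$ be the set of positives outside $K$. If it is nonempty, Lemma 3.3(1) and (2) give
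$$\frac{|E|}n\,\Psi_\lambda\big(\sqrt{1-\rho}\,\zeta_w^E\big)=O(1).$$
Since $\lambda$ is bounded away from zero, conjugacy gives $\Psi_\lambda(z)\ge R|z|-O_R(1)$ for every $R$. As $|E|=o(n)$, it follows that $|E|\zeta_w^E/n\to0$. Thus $\zeta_w^K\to\bar z_w$.

A direct expansion also shows that, for any convergent sequence $\zeta_N\to\zeta$ giving nonnegative arguments,
$$\ell^{-1}D_{S_w}\big(|S_w|(\rho+\sigma\zeta_N/n)\big)\to b_w\Psi(\zeta).\tag{4}$$

**Step 3: duality.** With sums restricted to $b_w>0$, minimize $\sum_wb_w\Psi(\zeta_w)$ subject to
$$\sum_wb_ww(\zeta_w-\bar z_w)\ge0.$$
At fixed activity, also impose $\sum_wb_w(\zeta_w-\bar z_w)=0$.

The point $\bar z$ is feasible and has finite cost. The objective is convex with compact sublevel sets. Hence a minimizer $\zeta^*$ exists and there is no duality gap. The minimum equals
$$\sup_{t\ge0,\,u}\sum_wb_w\big[(tw-u)\bar z_w-\psi(tw-u)\big]=\sup_{t\ge0,\,u}\mathbb E\big[(tY-u)Z-\psi(tY-u)\big]\le G,$$
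where $u=0$ in the independent ensemble.

Fix $\varepsilon\in(0,1)$. For each $b_w>0$, replace $m_w$ by
$$m_w+(1-\varepsilon)\ell\sigma b_w(\zeta_w^*-\bar z_w).$$
This preserves the linear conditions of Lemma 3.4 exactly. The new value is at most $0.7|S_w|$ for large $N$, because $\sigma/n\to0$.

It is also nonnegative for large $N$. Indeed, its scaled limit $\varepsilon\bar z_w+(1-\varepsilon)\zeta_w^*$ lies in the interior of the domain of $\Psi$ unless $\bar z_w=-\sqrt{\lambda_0}$. In that exceptional case, the replacement does not decrease $m_w$.

By (4) and convexity, the new total cost is at most $(G+O(\varepsilon)+o(1))\ell$. Apply Lemma 3.4 and let $\varepsilon\to0$ to obtain (3).

**Step 4: the negatives.** Since $G<c$, the probability in (3) exceeds $fL^2$ for large $N$. For a fixed weight vector, the firing sets are nested. Consider the smallest one with probability at least $fL^2$. By Chernoff's bound, it contains fewer than $n$ negatives with probability $e^{-\Omega(nL^2)}$. As $nL^2\gg N$, a union bound over all $|W|^N$ weight vectors completes the proof. ∎

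### A.4 Proof of Lemma 3.5

We first record two estimates. Put $m_0=\lceil\ln N\rceil$.

**Counting estimate.** Suppose that, among $M$ events, any $m_0$ hold together with probability at most $p^{m_0}$. If $R$ is the number that hold, then $\mathbb E\binom R{m_0}\le(Mp)^{m_0}/m_0!$. Markov's inequality gives
$$\mathbb P[R>m_0+e^3Mp]\le N^{-3}.\tag{5}$$

**Noise estimate.** Partition a set $B$ of inputs into singletons or pairs. Suppose the weights in each group depend only on that group's columns of the copies, and $|v_j|\le v_*$. Let $I$ be a set of $m\le m_0$ copies. Let $\nu_I$ be the total contribution of $B$ to their margins, minus its mean. Then
$$\ln\mathbb Ee^{-\beta\nu_I}\le C\beta^2m|B|/n\qquad\text{for }0\le\beta\le\min(\sigma,\ln^2N),\tag{6}$$
where $C$ depends only on $v_*$.

To prove this, put $H_j=\sigma^{-1}\sum_{\mu\in I}y_\mu(x_j'^\mu-\rho)$. The contribution $F$ of one group has absolute value at most $2v_*\max_j|H_j|$, with the maximum over that group. Therefore
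$$\ln\mathbb Ee^{-\beta(F-\mathbb EF)}\le\mathbb E[e^{-\beta F}-1+\beta F]\le4\,\mathbb E[\cosh(2v_*\beta H_j)-1].$$
The variable $H_j$ is a sum of $m$ independent centered terms, each bounded by $1/\sigma$ and of variance $1/n$. The right side is thus at most $4(e^{O(\beta^2m/n)}-1)=O(\beta^2m/n)$. Summing over the independent groups proves (6).

**Negatives.** Uniformly for bounded $v$,
$$\mathbb Ee^{v(x'_j-\rho)/\sigma}=1+(\psi(v)+o(1))/n.$$
The negatives are independent of the weights, and each unreserved pair $(w_j,z_j)$ converges in law to $(q(Z),Z)$. For small $\eta$, any $m\le m_0$ negatives therefore satisfy
$$\mathbb E\exp\Big(\sum_\mu\Lambda(x'^\mu)\Big)\le\exp\big(m(\ell\,\mathbb E\psi(V)+\delta L)\big).$$
By Markov's inequality, all have margin below $2\delta L-s$ with probability at most
$$(fe^{-\delta L-s})^m.\tag{7}$$

**Positives.** By exchangeability, an unreserved input contributes $\mathbb E[v_jz_j]/n$ to the mean score of each positive. The $z_j$ are uniformly integrable. For small $\eta$, (1) shows that the mean score is at least
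$$\ell\,\mathbb E[VZ]-\delta L\ge\Theta+3\delta L.$$
By (6), any $m\le m_0$ positives all have margin below $2\delta L-s$ with probability at most
$$\exp\big(m[-\beta(\delta L+s)+C\beta^2\ell]\big).$$
A small constant $\beta$ makes this at most $e^{-m\gamma(L+s)}$, for some constant $0<\gamma\le\delta$.

Taking $m=1$ gives the bound on the mean. Taking $m=m_0$ and applying (5) to each label gives the remaining assertion. ∎

### A.5 Proof of Lemma 3.6

**Step 1: the algorithm.** Put $\tau_i=\delta L(1+2^{-i/4})$. At stage $i=1,\dots,T$, let $A_i$ be the set of copies whose current margin is below $\tau_{i-1}$. For each pair $(j,j')$ in $B_i$, compute
$$H=\sum_{\mu\in A_i}y_\mu(x_j'^\mu-x_{j'}'^\mu).$$
Give $j$ the larger weight if $H\ge0$, and give it to $j'$ otherwise.

**Step 2: gain and noise.** Condition on the earlier stages. The columns of $B_i$ are still independent Bernoulli columns. A copy outside $A_i$ has expected margin increment zero. By exchangeability, all copies in $A_i$ have the same expected increment $g_i\ge0$. Each pair contributes
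$$\frac{t(\max W-\min W)}{2\sigma|A_i|}\,\mathbb E|H|$$
to it. If $A_i$ is empty, put $g_i=\infty$.

Let $a=\mathbb EH^2=2\rho(1-\rho)|A_i|$. Since $\mathbb EH^4\le3a^2+a$, Hölder's inequality gives $\mathbb E|H|\ge a/\sqrt{3a+1}$. Consequently,
$$g_i=\Omega\Big(\eta2^{-i}\sqrt L\,\big(1/k+|A_i|/N\big)^{-1/2}\Big).\tag{8}$$

Let $\nu_{i,\mu}$ be the centered margin increment. Write $\tau_{i-1}-\tau_i=\delta'2^{-i/4}L$, where $\delta'=\delta(2^{1/4}-1)$, and define
$$\Delta_{i,\mu}=\big(-\nu_{i,\mu}-\delta'2^{-i/4}L\big)_+.$$
Apply (6) with $\beta=(4/\delta')2^{3i/4}$. This is admissible because $\beta=O(\ln^{3/2}N)$ and $\sigma^2=\Omega(\ln^9N)$. For a sufficiently small constant $\eta$, any $m\le m_0$ copies satisfy
$$\mathbb P[\text{all have }\Delta_{i,\mu}>s]\le\exp\big(-m(3L2^{i/2}+s)\big)\qquad(s\ge0).\tag{9}$$

**Step 3: the deficits vanish.** Let $d_{i,\mu}$ be the positive part of $\tau_i$ minus the margin after stage $i$. Stage $0$ is the local rule, and we put $\Delta_{0,\mu}=d_{0,\mu}$. Then
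$$d_{i,\mu}\le(d_{i-1,\mu}-g_i)_++\Delta_{i,\mu}.\tag{10}$$

Let $R_i$ count the copies for which $\Delta_{i,\mu}>0$, or $\Delta_{r,\mu}>L2^{i/2}$ for some $r<i$. By Lemma 3.5, (9) and (5), with probability $1-O(T^2N^{-3})$,
$$R_i=O\Big((i+1)\big(\ln N+ne^{-\gamma L2^{i/2}}\big)\Big)\qquad(0\le i\le T).$$
The corresponding first moments give $\mathbb ER_T=N^{-\omega(1)}$, since $2^{T/2}\ge\ln N$. We may therefore also assume $R_T=0$.

We prove $|A_{i+1}|\le R_i$ by induction, starting from $|A_1|=R_0$. If $|A_i|\le R_{i-1}$, then (8) gives
$$g_i=\Omega\Big(\eta2^{-i}\sqrt L\,\min\big\{\ln^5N,\ i^{-1/2}e^{\gamma L2^{(i-1)/2}/2}\big\}\Big).$$
For large $N$, this is at least $iL2^{i/2}$ for every $i\le T$. By (10), a copy not counted by $R_i$ has
$$d_{i-1,\mu}\le\sum_{r<i}\Delta_{r,\mu}\le g_i,$$
and hence $d_{i,\mu}=0$. This completes the induction.

All copies thus finish with margin at least $\delta L$, which proves the lemma for the independent ensemble.

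**Step 4: return to fixed activity.** The sum $J=\sum_jv_j$ has mean zero by the choice of $u_N$. Its reserved part is deterministic, and its other terms are bounded and independent. With probability $1-N^{-\omega(1)}$, we have $|J|\le N^{2/3}$, and every copy satisfies $r:=\big||x'|-k\big|\le\sqrt k\ln N$.

Condition on the copies, which fixes the weights. An original pattern $x$ is obtained from $x'$ by deleting or adding $r$ uniformly random coordinates. The conditional mean of $\Lambda(x)$ is, respectively,
$$\frac k{|x'|}\Lambda(x')-\frac{r\rho J}{\sigma|x'|}\qquad\text{or}\qquad\Big(1-\frac r{N-|x'|}\Big)\Lambda(x')+\frac{r(1-\rho)J}{\sigma(N-|x'|)}.$$
Both expressions equal $(1+o(1))\Lambda(x')+o(1)$, since $\sigma^2$ has order $k/L$.

By Hoeffding's inequality, every deviation from these means is $O(\sqrt r\ln N/\sigma)=o(1)$, with probability $1-N^{-\omega(1)}$. As $\Theta=O(L)$, all original patterns have positive margin. ∎

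### A.6 Proof of Lemma 3.7

Here $k<\ln^{10}N$ and $L=\Omega(\ln N)$. Each probabilistic assertion below fails with probability $O(N^{-3})$.

**Step 1: few patterns need repair.** Let $I_0$ be the set of original patterns with margin below $\delta L$. We claim that $|I_0|\le N^{1-\kappa}$ for some constant $\kappa>0$. In the independent ensemble, this is Lemma 3.5.

At fixed activity, an original negative is independent of the weights. It has the law of a Bernoulli pattern conditioned on an event of probability $\Omega(k^{-1/2})$. Thus (7) holds with an extra factor $O(\sqrt k)=e^{o(L)}$ per pattern, and (5) applies.

For a positive,
$$|\Lambda(x)-\Lambda(x')|=O\big(\big||x'|-k\big|/\sigma\big).$$
For a small constant $\varepsilon$, this is at most $\delta L$ unless $\big||x'|-k\big|>\varepsilon\sqrt{kL}$. These exceptional events are independent. Since $k=\Omega(L)$, each has probability at most $2e^{-\varepsilon^2L/3}$. Lemma 3.5 and (5) prove the claim.

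**Step 2: extreme weights suffice.** Rewrite the neuron as $\sum_jw_jx_j\ge\theta$, and keep $\theta$ fixed from now on. Patterns outside $I_0$ clear this threshold by at least $\delta L\sigma/t\to\infty$. We claim that, uniformly over all patterns,
$$|x|\max W-\theta\to\infty,\qquad \theta-|x|\min W\to\infty.\tag{11}$$

At fixed activity, this follows by considering one positive and one negative outside $I_0$.

In the independent ensemble, $k\gg\ln N$ implies that all patterns have size $(1+o(1))k$. Also,
$$\theta=\rho\sum_jw_j+\sigma\Theta/t=k(\mathbb Eq(Z)+o(1)).$$
By (1), $q(Z)$ is not constant. Its mean is therefore strictly between $\min W$ and $\max W$, proving (11).

**Step 3: small families barely overlap.** For a family $I$ of patterns, put
$$\operatorname{ov}(I)=\sum_{\mu\in I}|x^\mu|-\Big|\bigcup_{\mu\in I}x^\mu\Big|.$$
Condition on the pattern sizes, all of which are at most $2k$. Reveal the coordinates of a fixed family of $m\le2N^{1-\kappa}$ patterns one at a time. Each repeats an earlier coordinate with conditional probability at most $N^{-\kappa/2}$. For an integer $b\ge1$,
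$$\mathbb P[\operatorname{ov}(I)\ge bm]\le(2ekN^{-\kappa/2})^{bm}.$$
There are at most $P^m=N^{O(m)}$ such families. For a sufficiently large constant $b$, a union bound gives
$$\operatorname{ov}(I)\le b|I|\qquad\text{whenever }|I|\le2N^{1-\kappa}.\tag{12}$$

**Step 4: the repair.** Assume $I_0$ is nonempty, since otherwise we are done. Start with $I=I_0$. While an outside pattern has more than $2b$ coordinates in the union of $I$, add it. The process stops before $|I|=2|I_0|$, because at that point $\operatorname{ov}(I)>b|I|$ would contradict (12).

In any nonempty subfamily $I'\subseteq I$, shared coordinates account for at most $2\operatorname{ov}(I')\le2b|I'|$ incidences. Some member therefore has at most $2b$ shared coordinates. Put such a member last and recurse. This orders $I$ so that each pattern meets the union of its predecessors in at most $2b$ coordinates.

Assign each coordinate in the union of $I$ to the first pattern containing it. Set its weight to $\max W$ if that pattern is positive, and to $\min W$ otherwise.

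Each pattern in $I$ has the favorable extreme weight on all but $2b$ coordinates, so it is correct by (11). Each pattern outside $I$ has at most $2b$ changed weights, so it remains correct. All steps take polynomial time. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Step 1: the formula.** As $t$ and $u$ vary, the two values $tw-u$ range over all pairs $v_0\le v_1$. The maximum selects $v_1$ on an upper tail event $A$ of $Z_\lambda$. Optimizing the two values for a fixed $A$ gives
$$\mathbb P[A]\,\Psi_\lambda(\mathbb E[Z_\lambda\mid A])+\mathbb P[A^c]\,\Psi_\lambda(\mathbb E[Z_\lambda\mid A^c]).$$
For finite $\lambda$, take $A=\{X\ge r\}$. Put $a=\mathbb P[X\ge r-1]$ and $b=\mathbb P[X\ge r]$. Since $\mathbb E[X\mathbf 1_A]=\lambda a$, the expression equals $\lambda\,\mathrm{kl}(a\|b)$.

For $\lambda=\infty$ and $A=\{Z>z\}$, it equals $\varphi(z)^2/[2Q(z)(1-Q(z))]$. Comparing the Gaussian measure of a square with that of its circumscribed disc gives $(1-2Q(z))^2\le1-e^{-z^2}$. The expression is therefore at most $1/\pi$, with equality at $z=0$. Note that $1/\pi<(\ln2)^2$.

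**Step 2: the threshold $r=1$.** Here $a=1$ and $b=1-e^{-\lambda}$. The value is $\ln b\,\ln(1-b)$. Its maximum is $(\ln2)^2$, at $b=1/2$, as in the classical calculation [18, 20].

**Step 3: a bound for $r\ge2$.** Put $p=a-b$, $\alpha=b/p$ and $\beta=(1-a)/p$. Then $p(1+\alpha+\beta)=1$ and
$$\mathrm{kl}(a\|b)=p\big[(1+\alpha)\ln(1+1/\alpha)-\beta\ln(1+1/\beta)\big].$$
The inequalities $\frac{2x}{2+x}\le\ln(1+x)\le\frac{x(2+x)}{2(1+x)}$ bound the bracket by $\frac1{2\alpha}+\frac1{2\beta+1}$. Hence
$$\lambda\,\mathrm{kl}(a\|b)\le\frac{1-p/2}R,\tag{13}$$
where
$$R=\frac{\alpha(2\beta+1)}\lambda=\Bigg(\sum_{i\ge0}\frac{(r-1)!}{(r+i)!}\lambda^i\Bigg)\Bigg(1+2\sum_{i=1}^{r-1}\frac{(r-1)!}{(r-1-i)!}\lambda^{-i}\Bigg).$$
We show that (13) is below $(\ln2)^2=0.4804\ldots$. In particular, $R\ge2.1$ suffices.

*The case $r=2$.* Expanding gives
$$R\ge\frac1\lambda+\frac56+\frac\lambda4+\frac{7\lambda^2}{120}.$$
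This exceeds $2.1$ outside $[1/2,3]$. Inside that interval, $\lambda^2\ge3\lambda-9/4$ gives $R\ge1/\lambda+0.425\lambda+0.702>2$. Also $p=\lambda e^{-\lambda}>0.1$, so (13) is below $0.475$.

*The case $r=3$.* Expanding and applying the arithmetic–geometric mean inequality gives
$$R\ge\frac{11}{15}+\Big(\frac5{3\lambda}+\frac{29\lambda}{180}\Big)+\Big(\frac4{3\lambda^2}+\frac{\lambda^2}{36}\Big)>2.15.$$

*The case $r\ge4$.* Pair $\lambda^i$ with $\lambda^{-i}$ and apply Cauchy–Schwarz:
$$R\ge\frac{(1+\sqrt2\,S_r)^2}r,\qquad S_r=\sum_{i=1}^{r-1}\prod_{j=1}^i\sqrt{\frac{r-j}{r+j}}.$$
It suffices to prove $1+\sqrt2\,S_r>\sqrt r/\ln2$. The sequence $S_r$ is increasing, and direct evaluation gives
$$S_4>1.39,\quad S_5>1.70,\quad S_6>1.98,\quad S_7>2.24,\quad S_9>2.69.$$
These values cover $4\le r\le11$.

For larger $r$, we use Ramanujan's estimate, proved by Szegő [12]:
$$\frac{e^r}2=\sum_{i<r}\frac{r^i}{i!}+\vartheta_r\frac{r^r}{r!},\qquad \frac13\le\vartheta_r\le\frac12.$$
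Together with $\sqrt{(r-j)/(r+j)}\ge1-j/r$ and Stirling's lower bound, it yields
$$1+S_r\ge\frac{r!}{r^r}\sum_{i<r}\frac{r^i}{i!}\ge\sqrt{\frac{\pi r}2}-\frac12.$$
Thus $1+\sqrt2\,S_r\ge\sqrt{\pi r}-1.122>\sqrt r/\ln2$ for all $r\ge12$. ∎

### B.2 Proof of Theorem 4.2

For $W=\{0,1\}$ and Gaussian $Z$,
$$\sup_{t\ge0}\mathbb E(tZ-t^2/2)_+=\sup_a\sup_{t\ge0}\big[t\varphi(a)-t^2Q(a)/2\big]=\max_a\frac{\varphi(a)^2}{2Q(a)}.$$
For $W=\{-1,1\}$, the value is $\sup_{t\ge0}(t\,\mathbb E|Z|-t^2/2)=1/\pi$.

Finally, $y_+\le e^{y-1}$ and $\mathbb Ee^{tZ_\lambda-\psi_\lambda(t)}=1$. Therefore $\mathbb E(tZ_\lambda-\psi_\lambda(t))_+\le1/e$ for every $t$ and $\lambda>0$. ∎

### B.3 Proof of Corollary 4.3

Condition on coordinate $i$ of all patterns. Neuron $i$ then faces an instance of the independent ensemble with $N-1$ inputs and $\rho=f$. With high probability, its number of positives is $(1+o(1))fP$, simultaneously for all $i$.

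These instances have load $c$ and $\lambda_0=\infty$, and they satisfy the hypotheses of Theorem 3.2(2). That theorem holds along every admissible sequence, so its failure probability is $o(1/N)$ uniformly over these numbers of positives. A union bound over the neurons proves the first assertion. Theorem 3.1 applied to a single neuron proves the second. ∎
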